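\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\mj}{\trianglerighteq}
\newcommand{\smj}{\succeq_{\mathrm{maj}}}

\begin{document}
\title{Stochastic majorization in beta ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when two $\beta$-ensembles can be coupled so that one empirical spectral measure almost surely dominates the other in the convex order. A rescaled Hermite ensemble with parameters $(m,\beta_1)$ dominates one with parameters $(n,\beta_2)$, $n\geq2$, if and only if $n$ divides $m$, $m^2\beta_1\geq n^2\beta_2$, and the rescaling matches the laws of the centres of mass. In particular, for every $\beta>0$, averages over blocks of $r$ consecutive eigenvalues majorize, after scaling, the ensemble with parameter $r^2\beta$. We obtain the corresponding classification for Laguerre ensembles when $n$ divides $m$ or the aspect ratios agree.

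This gives a finite-size version of Pedreira's ordering of Tracy-Widom distributions with exponent $1/3$, whenever $\beta_2/\beta_1$ is the square of an integer. At the edge, we find all positive multiples of Tracy-Widom distributions that are dominated by the average of the top $r$ points of the Airy$_\beta$ process. Finally, we show that $TW_\beta$ is dominated by $2^{2/3}$ times the critically spiked distribution with parameter $4\beta$ if $\beta\geq1$, and dominates it if $\beta\leq1$.
\end{abstract}

\keywords{Majorization, Stochastic domination, Random matrices}
\subjclass[2020]{60B20, 60E15}
\maketitle

\section{Introduction and main results}

The Hermite and Laguerre $\beta$-ensembles extend the eigenvalue laws of Gaussian and Wishart matrices from $\beta=1,2,4$ to all $\beta>0$. Let $W_n=\{x\in\R^n:x_1\geq\dots\geq x_n\}$ and $\Delta(x)=\prod_{i<j}(x_i-x_j)$. The Hermite ensemble $\lambda^{(n,H,\beta)}$ is the random point of $W_n$ with density proportional to
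\begin{align}\label{eq:H}
\Delta(\lambda)^\beta\prod_{i=1}^ne^{-\frac\beta4\lambda_i^2}.
\end{align}
For real $\kappa>n-1$, the Laguerre ensemble $\lambda^{(n,\kappa,L,\beta)}$ has density on $W_n\cap(0,\infty)^n$ proportional to
\begin{align}\label{eq:L}
\Delta(\lambda)^\beta\prod_{i=1}^n\lambda_i^{\frac\beta2(\kappa-n+1)-1}e^{-\frac\beta2\lambda_i}.
\end{align}
Ram\'irez, Rider and Vir\'ag \cite{RRV} proved that, jointly for finitely many $k$,
\begin{align}\label{eq:edge}
n^{2/3}\Big(\lambda_k^{(n,H,\beta)}/\sqrt n-2\Big)\Longrightarrow a_k^\beta .
\end{align}
The limit $a_1^\beta>a_2^\beta>\cdots$ is the Airy$_\beta$ process, and the law of $a_1^\beta$ is the Tracy-Widom distribution $TW_\beta$. Following \cite{B23}, we write $H_{n,\beta}$ for the left side of \eqref{eq:edge} with $k=1$, and
\[
L_{n,\kappa,\beta}=(\sqrt{\kappa n})^{1/3}(\sqrt\kappa+\sqrt n)^{2/3}\bigg(\frac{\lambda_1^{(n,\kappa,L,\beta)}}{(\sqrt\kappa+\sqrt n)^2}-1\bigg).
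\]

\subsection{Majorization between beta ensembles:}
Let $\succeq$ denote stochastic domination of real random variables. Pedreira \cite[Theorem 1]{P} showed that for $\beta_2\geq\beta_1$ and $c>0$,
\begin{align}\label{eq:P}
TW_{\beta_1}\succeq c\,TW_{\beta_2}\quad\text{if and only if}\quad(\beta_2/\beta_1)^{1/3}\leq c\leq(\beta_2/\beta_1)^{2/3}.
\end{align}
Baslingker \cite{B23} derived the endpoint with exponent $2/3$ from a comparison of the largest eigenvalues of ensembles of sizes $m$ and $n$ with $m\beta_1=n\beta_2$. To compare all the eigenvalues at once, he used expected moments. We ask instead when two entire spectra can be ordered almost surely, for all convex test functions simultaneously.

For $x\in W_m$ and $y\in W_n$, write $x\mj y$ if
\[
\frac1m\sum_{a=1}^m\varphi(x_a)\geq\frac1n\sum_{i=1}^n\varphi(y_i)\qquad\text{for every convex }\varphi:\R\to\R .
\]
For $m=n$ this is the usual majorization order \cite{MOA}. Let $S_x$ be the concave function on $[0,1]$ that interpolates linearly between the values $S_x(a/m)=(x_1+\dots+x_a)/m$, $0\leq a\leq m$. By the Hardy-Littlewood-P\'olya theorem, $x\mj y$ if and only if $S_x\geq S_y$ and $S_x(1)=S_y(1)$. When $m=rn$, this says that
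\begin{align}\label{eq:blocks}
\frac1r\sum_{a=1}^{rk}x_a\geq\sum_{i=1}^ky_i\quad(1\leq k\leq n),\qquad\text{with equality for }k=n.
\end{align}
That is, the averages of $x$ over consecutive blocks of length $r$ majorize $y$. For random vectors, we write $X\smj Y$ if there is a coupling in which $X\mj Y$ almost surely. Our first result answers the question for Hermite ensembles.

\begin{theorem}\label{thm:H}
Let $m\geq1$, $n\geq2$ and $\beta_1,\beta_2,c>0$. Then $c\,\lambda^{(m,H,\beta_1)}\smj\lambda^{(n,H,\beta_2)}$ if and only if
\[
n\text{ divides }m,\qquad m^2\beta_1\geq n^2\beta_2,\qquad c^2=\frac{m\beta_1}{n\beta_2}.
\]
In particular, for every $\beta>0$ and every integer $r\geq1$,
\begin{align}\label{eq:fusion}
\frac{\lambda^{(rn,H,\beta)}}{\sqrt{rn}}\ \smj\ \frac{\lambda^{(n,H,r^2\beta)}}{\sqrt n}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:L}
Let $m\geq1$, $n\geq2$, $\kappa_1>m-1$, $\kappa_2>n-1$ and $\beta_1,\beta_2,c>0$. The conditions
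\begin{align}\label{eq:Lcond}
m\kappa_1\beta_1=n\kappa_2\beta_2,\qquad m^2\beta_1\geq n^2\beta_2,\qquad c=\frac{m\beta_1}{n\beta_2}
\end{align}
are necessary for $c\,\lambda^{(m,\kappa_1,L,\beta_1)}\smj\lambda^{(n,\kappa_2,L,\beta_2)}$. They are sufficient if $n$ divides $m$. If $\kappa_1/m=\kappa_2/n$, then it is also necessary that $n$ divides $m$.
\end{theorem}

It was asked in \cite{B23} whether the exponent $1/3$ in \eqref{eq:P} has a counterpart for finite ensembles. The inequality for the first block provides one.

\begin{corollary}\label{cor}
Let $\beta_1>0$, let $r\geq1$ and $n\geq2$ be integers, and let $\beta_2=r^2\beta_1$. For $\kappa>n-1/r$,
\[
\beta_1^{1/3}H_{rn,\beta_1}\succeq\beta_2^{1/3}H_{n,\beta_2},\qquad
\beta_1^{1/3}L_{rn,r\kappa,\beta_1}\succeq\beta_2^{1/3}L_{n,\kappa,\beta_2}.
\]
\end{corollary}

\begin{remark}
We do not know whether the largest eigenvalues remain ordered when $m>n$ and $m^2\beta_1=n^2\beta_2$, but $m/n$ is not an integer. By the two theorems, the spectra are then not ordered by majorization.
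\end{remark}

\subsection{Averages of edge eigenvalues:}
In the limit we can replace the largest point in \eqref{eq:P} by the average of the $r$ largest points, and still determine the exact range of constants.

\begin{theorem}\label{thm:edge}
Let $r\geq1$ be an integer.
\begin{enumerate}
\item For every $\beta>0$, the Airy$_\beta$ and Airy$_{r^2\beta}$ processes can be coupled so that, almost surely,
\[
\frac1r\sum_{i=1}^{rk}a_i^\beta\ \geq\ r^{2/3}\sum_{i=1}^ka_i^{r^2\beta}\qquad\text{for all }k\geq1 .
\]
\item For $\beta_1,\beta_2,c>0$,
\[
\frac{a_1^{\beta_1}+\dots+a_r^{\beta_1}}r\succeq c\,TW_{\beta_2}\quad\text{if and only if}\quad
\Big(\frac{\beta_2}{\beta_1}\Big)^{1/3}\leq c\leq\Big(\frac{\beta_2}{r\beta_1}\Big)^{2/3}.
\]
\end{enumerate}
\end{theorem}

The interval in the second part is non-empty exactly when $\beta_2\geq r^2\beta_1$. So in the first part the parameter $r^2\beta$ cannot be lowered, and no other positive constant can replace $r^{2/3}$.

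\subsection{Comparison with spiked beta ensembles:}
For $r=2$ there is a second comparison, whose direction depends on $\beta$. Let $T_{n,\beta}$ be the symmetric tridiagonal matrix with independent diagonal entries $N(0,2)/\sqrt\beta$ and off-diagonal entries $\chi_{\beta(n-k)}/\sqrt\beta$, $1\leq k<n$. By \cite{DE}, its eigenvalues have law \eqref{eq:H}. The squared first coordinates of its unit eigenvectors are independent of the eigenvalues and have law Dirichlet$(\beta/2,\dots,\beta/2)$. Put
\[
T_{n,\beta}^{(\ell)}=T_{n,\beta}+\sqrt n\,\ell\,e_1e_1^t .
\]
Bloemendal and Vir\'ag \cite[Theorem 1.5]{BV} showed that if $n^{1/3}(1-\ell_n)\to0$, then
\begin{align}\label{eq:BV}
n^{2/3}\Big(\lambda_1\big(T_{n,\beta}^{(\ell_n)}\big)/\sqrt n-2\Big)\Longrightarrow TW_\beta^{(0)}.
\end{align}
The critically spiked distribution $TW_\beta^{(0)}$ corresponds to the stochastic Airy operator with Neumann boundary condition. Since a positive spike raises eigenvalues, $TW_\beta^{(0)}\succeq TW_\beta$.

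\begin{theorem}\label{thm:spike}
Let $\beta>0$ and $n\geq1$, and let $\ell\sim\chi_{2\beta n}/\sqrt{2\beta n}$ be independent of $T_{n,4\beta}$. Let $\zeta\in W_{2n}$ list the eigenvalues of $T_{n,4\beta}^{(\ell)}$ together with those of $T_{n,4\beta}^{(-\ell)}$. Then
\begin{align*}
\sqrt2\,\zeta&\smj\lambda^{(2n,H,\beta)}&&\text{and}& 2^{2/3}\,TW_{4\beta}^{(0)}&\succeq TW_\beta&&\text{if }\beta\geq1,\\
\lambda^{(2n,H,\beta)}&\smj\sqrt2\,\zeta&&\text{and}& TW_\beta&\succeq2^{2/3}\,TW_{4\beta}^{(0)}&&\text{if }\beta\leq1.
\end{align*}
\end{theorem}

At $\beta=1$ the edge statement is the known identity $TW_1\overset d=2^{2/3}TW_4^{(0)}$ of Wang \cite{W}; see also \cite[Corollary 1.10 and Remark 1.11]{BV}. For $\beta<1$ it strengthens the inequality $TW_\beta\succeq2^{2/3}TW_{4\beta}$ from \eqref{eq:P}. For $\beta\geq1$, Theorems \ref{thm:edge} and \ref{thm:spike} give
\[
2^{2/3}\,TW_{4\beta}^{(0)}\ \succeq\ TW_\beta\ \succeq\ \tfrac12\big(a_1^\beta+a_2^\beta\big)\ \succeq\ 2^{2/3}\,TW_{4\beta}.
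\]

\subsection{Motivation and known results:}
If the particles of a log-gas are glued in groups of $r$, the repulsion between two groups is $r^2$ times that between two particles. This suggests a relation between the parameters $\beta$ and $r^2\beta$. Forrester \cite{F} found an exact one at $\beta=2/r$. Up to scaling, every $r$-th point of that Hermite ensemble of size $rn+r-1$ forms the ensemble of size $n$ with parameter $2r$. The relation \eqref{eq:fusion} is only an inequality, but it holds for every $\beta$.

The closest results that we know are in Baslingker's recent paper \cite{B26}. Its Theorem 1.9 uses Forrester's identity to obtain finite-size comparisons with exponent $1/3$. These hold for the $k$-th eigenvalue for each $k$, but only for $(\beta_1,\beta_2)=(2/r,2r)$, and with size $rn+r-1$ in place of $rn$. Its Proposition 1.7 compares the sums of the top $k$ eigenvalues when $m\beta_1=n\beta_2$, with the same $k$ on both sides. The case $m=n$ of the majorization in Theorem \ref{thm:H} can be read off the tridiagonal model, because such a sum is a convex and even function of each off-diagonal entry.

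For $m>n$ we use dynamics. We run two Dyson Brownian motions so that the partial sums in \eqref{eq:blocks} receive the same noise. The remaining drift is the total repulsion across a cut, which we compare by convexity. Couplings by common noise are standard for the coordinatewise order \cite[Section 4.3]{AGZ}. A deterministic relative of our monotonicity statement for $r=1$ is the theorem of Borcea and Br\"and\'en \cite{BB} on operators that preserve majorization of real roots.

In the Laguerre case the noise depends on the position. There we use a maximum principle for solutions of Poisson equations, in the spirit of the generator approach to Stein's method \cite{Bar}. The second order terms are coupled as in the flows of Dawson and Li \cite{DL}.

\section{Proof of Theorem \ref{thm:H}}\label{sec:H}

We begin with the deterministic inequality used for both families.

\begin{lemma}\label{lem:cut}
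Let $x\in W_{rn}$, $y\in W_n$ and $D_l=S_y(l/n)-S_x(l/n)$. Suppose that $1\leq k<n$, $D_k=\max_{0\leq l\leq n}D_l$, $x_{rk}>x_{rk+1}$ and $y_k>y_{k+1}$. Then
\begin{align}\label{eq:cutH}
\sum_{a\leq rk<b}\frac1{x_a-x_b}\geq r^2\sum_{i\leq k<j}\frac1{y_i-y_j}.
\end{align}
If all coordinates of $x$ and $y$ are non-negative, then also
\begin{align}\label{eq:cutL}
\sum_{a\leq rk<b}\frac{x_a+x_b}{x_a-x_b}\geq r^2\sum_{i\leq k<j}\frac{y_i+y_j}{y_i-y_j}.
\end{align}
\end{lemma}

\begin{proof}
Let $z_i$ be the average of the $i$-th block of $x$, and let $E_l=D_k-D_l\geq0$. Then $E_k=0$ and $z_i-y_i=n(E_i-E_{i-1})$. Let $\varphi$ be differentiable, convex and non-increasing on an interval containing the points at which it is evaluated. Jensen's inequality, the tangent line bound at $y_i$ and summation by parts give
\begin{align*}
\frac1r\sum_{a\leq rk}\varphi(x_a)-\sum_{i\leq k}\varphi(y_i)&\geq\sum_{i\leq k}\varphi'(y_i)(z_i-y_i)\\
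&=-n\varphi'(y_1)E_0+n\sum_{i<k}\big(\varphi'(y_i)-\varphi'(y_{i+1})\big)E_i\ \geq0 .
\end{align*}
In the same way, if $\psi$ is differentiable, convex and non-decreasing, then
\[
\frac1r\sum_{b>rk}\psi(x_b)-\sum_{j>k}\psi(y_j)\geq n\psi'(y_n)E_n+n\sum_{k<j<n}\big(\psi'(y_j)-\psi'(y_{j+1})\big)E_j\ \geq0 .
\]
For non-negative $\varphi$ and $\psi$ we may multiply, and obtain
\[
\sum_{a\leq rk<b}\varphi(x_a)\psi(x_b)\geq r^2\sum_{i\leq k<j}\varphi(y_i)\psi(y_j).
\]
Both kernels in the lemma are positive mixtures of such products:
\[
\frac1{u-v}=\int_0^\infty e^{-su}e^{sv}\,ds\quad(u>v),\qquad
\frac{u+v}{u-v}=1+2\sum_{d\geq1}u^{-d}v^d\quad(u>v\geq0).\qedhere
\]
\end{proof}

Let $\mu_{n,\beta}$ be the law of $\sqrt{n\beta/2}\,\lambda^{(n,H,\beta)}$. Its density is proportional to $\Delta(x)^\beta e^{-|x|^2/2n}$, and under it the centre of mass $S_x(1)$ is standard normal. Consider the system
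\begin{align}\label{eq:DBM}
dX_i=\sqrt{2n}\,dB_i+\Big(n\beta\sum_{j\neq i}\frac1{X_i-X_j}-X_i\Big)dt,\qquad1\leq i\leq n.
\end{align}
By C\'epa and L\'epingle \cite{CL}, for every $\beta>0$ and every starting point in $W_n$, it has a unique strong solution in $W_n$. Almost surely the functions $1/(X_i-X_j)$, $i<j$, are locally integrable in time. In particular, the collision times have Lebesgue measure zero.

We record some standard facts about its semigroup $P_t$. The generator
\[
\mathcal G=n\sum_i\partial_i^2+n\beta\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}-\sum_ix_i\partial_i
\]
sends a homogeneous symmetric polynomial $p$ of degree $d$ to $-d\,p$ plus a symmetric polynomial of lower degree. The process $|X|^2$ is a square-root diffusion with affine drift, so it has all moments. It\^o's formula therefore gives $P_tp=e^{t\mathcal G}p$ for every symmetric polynomial $p$, and this polynomial converges to a constant as $t\to\infty$. The density of $\mu=\mu_{n,\beta}$ vanishes on $\partial W_n$. Hence, if $h$ is smooth on $W_n$ and $h,\nabla h$ have polynomial growth,
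\begin{align}\label{eq:ibp}
\int(\mathcal Gp)\,h\,d\mu=-n\int\nabla p\cdot\nabla h\,d\mu .
\end{align}
Taking $h=1$ shows that $\int P_tp\,d\mu=\int p\,d\mu$, so the limiting constant is $\int p\,d\mu$. As $\mu$ has Gaussian tails, the method of moments applies to the symmetrized laws. It shows that $\mu$ is invariant, and that $X(t)\Rightarrow\mu$ from every starting point.

\begin{proposition}\label{prop:dyn}
Let $m=rn$ and $r^2\beta_1\geq\beta_2$. Let $X$ solve \eqref{eq:DBM} with parameters $(m,\beta_1)$ and Brownian motions $B_1,\dots,B_m$. Let $Y$ solve it with parameters $(n,\beta_2)$ and Brownian motions
\[
B_i'=r^{-1/2}\big(B_{r(i-1)+1}+\dots+B_{ri}\big).
\]
If $X(0)\mj Y(0)$, then almost surely $X(t)\mj Y(t)$ for all $t\geq0$.
\end{proposition}

\begin{proof}
Put $D_k(t)=S_{Y(t)}(k/n)-S_{X(t)}(k/n)$. Both terms have martingale part $\sqrt{2/m}\sum_{a\leq rk}B_a$. In each partial sum, the interactions between summed particles cancel. So $D_k$ is locally absolutely continuous, and for almost every $t$,
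\[
D_k'=\beta_2\sum_{i\leq k<j}\frac1{Y_i-Y_j}-\beta_1\sum_{a\leq rk<b}\frac1{X_a-X_b}-D_k .
\]
In particular $D_0=D_n=0$ at all times. The function $M=\max_kD_k$ is also locally absolutely continuous, and $M(0)=0$. At almost every time, these equations hold, $M$ is differentiable, and neither system has a collision. At such a time, let $k$ attain the maximum. Then $M'=D_k'$, because $M-D_k$ has a minimum there. If $0<k<n$, then \eqref{eq:cutH} gives $D_k'\leq-D_k$, and this is trivial for $k=0,n$. Thus $M'\leq-M$ almost everywhere, and $M(t)\leq0$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:H}]
Majorization forces the two centres of mass to have the same law. Their variances are $2c^2/(m\beta_1)$ and $2/(n\beta_2)$, so $c$ must have the stated value. For this $c$, the relation in the theorem is equivalent to $X\smj Y$, where $X\sim\mu_{m,\beta_1}$ and $Y\sim\mu_{n,\beta_2}$.

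Suppose that $m=rn$ and $r^2\beta_1\geq\beta_2$. Start both processes of Proposition \ref{prop:dyn} at $0$. As $t\to\infty$ their marginal laws converge, so their joint laws have a subsequential limit. The relation $\mj$ is closed, so this limit is the required coupling.

Conversely, suppose that $X\smj Y$. Then
\begin{align}\label{eq:nec}
S_X(1/n)\succeq S_Y(1/n).
\end{align}
We compare right tails. For $1\leq j<m$, the density of $S_X(j/m)$ at $s$ is asymptotic, as $s\to\infty$, to
\begin{align}\label{eq:tail}
C\,s^{\beta_1j(m-j)}\exp\Big(-\frac{ms^2}{2j}\Big),\qquad 0<C<\infty .
\end{align}
To see this, write $x=(ms/j)v+w$, with $v=e_1+\dots+e_j$ and $w\perp v$. Then $|x|^2/2m=ms^2/2j+|w|^2/2m$, and exactly $j(m-j)$ factors of $\Delta(x)$ grow linearly in $s$. Dominated convergence in $w$ gives \eqref{eq:tail}. Likewise, the density of $S_Y(1/n)$ is asymptotic to $C's^{\beta_2(n-1)}e^{-ns^2/2}$.

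Suppose that $m/n=j+\delta$, with $j\geq0$ an integer and $0<\delta<1$. By Cauchy-Schwarz,
\[
S_X(1/n)=\frac{X_1+\dots+X_j+\delta X_{j+1}}m\leq\sigma\frac{|X|}{\sqrt m},\qquad\sigma^2=\frac{j+\delta^2}m<\frac1n .
\]
Since $|X|/\sqrt m$ has a chi distribution, $\P(S_X(1/n)>s)\leq\exp(-(1+o(1))s^2/2\sigma^2)$. This contradicts \eqref{eq:nec}. Hence $m=rn$ for an integer $r$. Now \eqref{eq:nec} and \eqref{eq:tail} with $j=r$ give $\beta_1r^2(n-1)\geq\beta_2(n-1)$, which is the remaining condition.
\end{proof}

\section{Proof of Theorem \ref{thm:L}}

Let $\Sigma_n=\{p\in W_n:p_n\geq0,\ \sum_ip_i=1\}$ and $\gamma=n\kappa\beta/2$. By homogeneity of \eqref{eq:L},
\begin{align}\label{eq:polar}
\tfrac\beta2\lambda^{(n,\kappa,L,\beta)}=\Gamma\,\pi,
\end{align}
where $\Gamma\sim\mathrm{Gamma}(\gamma,1)$ is independent of the random point $\pi\in\Sigma_n$. On symmetric polynomials in $p_1,\dots,p_n$, define
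\begin{align*}
\mathcal A&=\sum_ip_i\partial_i^2+\frac{\beta\kappa}2\sum_i\partial_i+\frac\beta2\sum_{i<j}(p_i+p_j)\frac{\partial_i-\partial_j}{p_i-p_j},\\
\mathcal L&=\mathcal A-\sum_{i,j}p_ip_j\partial_i\partial_j-\gamma\sum_ip_i\partial_i .
\end{align*}

\begin{lemma}\label{lem:poisson}
For each symmetric polynomial $f$ there is a symmetric polynomial $u$ with $\mathcal Lu=f-\E f(\pi)$.
\end{lemma}

\begin{proof}
Let $u$ be symmetric and homogeneous of degree $d\geq1$. Then $\mathcal Au$ is a symmetric polynomial, homogeneous of degree $d-1$, and $\mathcal Lu=\mathcal Au-d(d-1+\gamma)u$. By induction on the degree, every $f$ is a constant plus an element of the range of $\mathcal L$. It remains to check that $\E\mathcal Lu(\pi)=0$.

If $\rho$ is the density of $\Gamma\pi$, then $\mathcal Au(x)-d\,u(x)=\rho^{-1}\sum_i\partial_i(x_i\rho\,\partial_iu)$. The vector field $(x_i\rho\,\partial_iu)_i$ has no flux through the faces $x_i=x_{i+1}$ and $x_n=0$. Thus $\E\mathcal Au(\Gamma\pi)=d\,\E u(\Gamma\pi)$. Since $\E\Gamma^d=(d-1+\gamma)\E\Gamma^{d-1}$, we get $\E\mathcal Au(\pi)=d(d-1+\gamma)\E u(\pi)$.
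\end{proof}

Set $\omega(s,t)=(s+t)/(s-t)$ for $s>t\geq0$, and $\omega(0,0)=1$. At a point $p\in\Sigma_n$ whose positive coordinates are distinct,
\begin{align}\label{eq:gen}
\mathcal Lu(p)=\sum_{i,j}(p_i\delta_{ij}-p_ip_j)\partial_i\partial_ju(p)+b(p)\cdot\nabla u(p),
\end{align}
where
\[
b_i(p)=\frac{\beta\kappa}2-\gamma p_i+\frac\beta2\Big(\sum_{j>i}\omega(p_i,p_j)-\sum_{j<i}\omega(p_j,p_i)\Big).
\]
A pair with $p_i=p_j=0$ contributes no interaction term to either side of \eqref{eq:gen}, because $(\partial_iu-\partial_ju)/(p_i-p_j)$ is a polynomial. We will use the identities
\begin{align}
\sum_{i\leq k}b_i(p)&=\gamma\Big(\frac kn-\sum_{i\leq k}p_i\Big)+\frac\beta2\sum_{i\leq k<j}\omega(p_i,p_j),\label{eq:bsum}\\
b_i(p)&=\frac\beta2(\kappa+n+1-2i)\qquad\text{if }p_i=0.\label{eq:bzero}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:L}]
We first prove sufficiency. Assume \eqref{eq:Lcond} and $m=rn$. We use superscripts $1,2$ for the objects attached to the two ensembles. They have the same $\gamma$, so we can use the same $\Gamma$ in \eqref{eq:polar}. It then suffices to show that $m\pi^1\smj n\pi^2$. In other words, we need a coupling supported on the polytope
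\[
K=\{(p,q)\in\Sigma_m\times\Sigma_n:E_k\geq0\text{ for }0\leq k\leq n\},\qquad E_k=\sum_{a\leq rk}p_a-\sum_{i\leq k}q_i .
\]
Apply Kantorovich duality with the distance to $K$ as cost. Such a coupling exists provided that
\begin{align}\label{eq:dual}
\E F(\pi^1)\geq\E f(\pi^2)
\end{align}
for all continuous $F,f$ satisfying $F(p)\geq f(q)$ on $K$. Symmetric polynomials separate the points of an ordered simplex. By Stone-Weierstrass, we may take $F$ and $f$ to be symmetric polynomials.

Use Lemma \ref{lem:poisson} to solve $\mathcal L^1U=F-\E F(\pi^1)$ and $\mathcal L^2u=f-\E f(\pi^2)$. Let $\tau(p)=\sum_k(p_1+\dots+p_k)$, in either dimension. Fix $\eta>0$, and let $(p,q)$ maximize
\[
\Phi(p,q)=U(p)-u(q)+\eta\tau(p)+\eta\tau(q)
\]
over $K$.

\smallskip
\emph{Step 1: the positive coordinates of $p$ are distinct, and so are those of $q$.}
Suppose that $p_a=\dots=p_{a'}>0$ is a maximal run with $a<a'$. A small move of $p$ in the direction $e_a-e_{a'}$ stays in $K$. By symmetry $\partial_aU(p)=\partial_{a'}U(p)$, so $\Phi$ has derivative $\eta(a'-a)>0$ in this direction. This is a contradiction.

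Now suppose that $q_i=\dots=q_{i'}>0$ is a maximal run with $i<i'$. The same argument applies once we know that $E_k>0$ for $i\leq k<i'$. Suppose that $E_k=0$ for such a $k$, and let $z_l$ be the sum of the $l$-th block of $p$. Then
\[
z_{k+1}=q_{k+1}+E_{k+1}\geq q_{k+1}=q_k\geq q_k-E_{k-1}=z_k .
\]
In particular $z_{k+1}>0$, so $p_{rk+1}>0$. By the previous paragraph $p_{rk}>p_{rk+1}$. Hence $z_k>z_{k+1}$, a contradiction.

Consequently, each inequality defining $K$ that is tight at $(p,q)$ either is one of the $E_k\geq0$, or involves only vanishing coordinates.

\smallskip
\emph{Step 2: the second order terms.}
Let $\xi$ be uniform on $(0,1)$. Let $A$ be the least index with $p_1+\dots+p_A\geq\xi$, and let $I$ be the least index with $q_1+\dots+q_I\geq\xi$. Consider the direction
\[
v=(e_A-p,\ e_I-q).
\]
It preserves both total sums and all vanishing coordinates. If $E_k=0$, then $A\leq rk$ exactly when $I\leq k$, so it also preserves $E_k$. Thus $(p,q)\pm\delta v\in K$ for small $\delta$, and the second derivative of $\Phi$ along $v$ is non-positive. Averaging over $\xi$ gives
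\begin{align}\label{eq:second}
\sum_{a,a'}(p_a\delta_{aa'}-p_ap_{a'})\partial_a\partial_{a'}U(p)-\sum_{i,j}(q_i\delta_{ij}-q_iq_j)\partial_i\partial_ju(q)\leq0 .
\end{align}

\smallskip
\emph{Step 3: the first order terms.}
We claim that a small move in the direction $(b^1(p),b^2(q))$ stays in $K$. The total sums are preserved by \eqref{eq:bsum}. The vanishing coordinates become positive and remain ordered, because the right side of \eqref{eq:bzero} is positive and decreasing in $i$. If $E_k=0$ with $0<k<n$, then by \eqref{eq:bsum} the derivative of $E_k$ in this direction is
\[
\frac{\beta_1}2\sum_{a\leq rk<a'}\omega(p_a,p_{a'})-\frac{\beta_2}2\sum_{i\leq k<j}\omega(q_i,q_j).
\]
As $E_k=0$, the coordinates $p_{rk+1}$ and $q_{k+1}$ are both zero or both positive. In the first case every $\omega$ equals $1$, and the derivative is $(r^2\beta_1-\beta_2)k(n-k)/2\geq0$. In the second case, Step 1 lets us apply \eqref{eq:cutL} to $x=mp$ and $y=nq$, for which $D_l=-E_l$. The derivative is again non-negative, which proves the claim.

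So the derivative of $\Phi$ in this direction is non-positive. Each partial sum in \eqref{eq:bsum} is at least $-\gamma$, and therefore
\[
b^1(p)\cdot\nabla U(p)-b^2(q)\cdot\nabla u(q)\leq\eta\gamma(m+n).
\]
Add \eqref{eq:second}, and use \eqref{eq:gen} and $F(p)\geq f(q)$. We obtain
\[
\E f(\pi^2)-\E F(\pi^1)\leq\mathcal L^1U(p)-\mathcal L^2u(q)\leq\eta\gamma(m+n).
\]
Letting $\eta\to0$ proves \eqref{eq:dual}.

\smallskip
We turn to necessity. Suppose that $X=c\,\lambda^{(m,\kappa_1,L,\beta_1)}$ and $Y=\lambda^{(n,\kappa_2,L,\beta_2)}$ are coupled with $X\mj Y$. Their centres of mass are equal, and have gamma laws by \eqref{eq:polar}. Equating shapes and scales gives the first and third conditions in \eqref{eq:Lcond}. Let $\gamma$ be the common shape, and put
\[
g_1(t)=\gamma t-\tfrac12m^2\beta_1t(1-t),\qquad g_2(t)=\gamma t-\tfrac12n^2\beta_2t(1-t).
\]
Note that $g_1(j/m)=\beta_1j(\kappa_1-m+j)/2>0$ for $1\leq j\leq m$. Rescale the $j$ smallest variables in \eqref{eq:L} by $\varepsilon$ and use dominated convergence. As $\varepsilon\to0$, this gives
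\[
\P(X_{m-j+1}\leq\varepsilon)\sim C\varepsilon^{g_1(j/m)},\qquad\P(Y_n\leq\varepsilon)\sim C'\varepsilon^{g_2(1/n)},
\]
with positive constants. Take $j=\lceil m/n\rceil$. Then
\[
\frac{Y_n}n\geq S_X(1)-S_X\Big(1-\frac1n\Big)\geq\Big(\frac1n-\frac{j-1}m\Big)X_{m-j+1},
\]
and the last coefficient is positive. Hence $g_1(j/m)\leq g_2(1/n)$. Since $g_1$ is convex with $g_1(0)=0<g_1(j/m)$, we have $g_1(1/n)\leq g_1(j/m)$, strictly unless $n$ divides $m$. Thus $m^2\beta_1\geq n^2\beta_2$, strictly unless $n$ divides $m$. Finally, if $\kappa_1/m=\kappa_2/n$, the first condition in \eqref{eq:Lcond} gives $m^2\beta_1=n^2\beta_2$. So in that case $n$ divides $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $x\mj y$, then $x_1\geq y_1$. Theorems \ref{thm:H} and \ref{thm:L} therefore give
\[
r^{-1/2}\lambda_1^{(rn,H,\beta_1)}\succeq\lambda_1^{(n,H,\beta_2)},\qquad r^{-1}\lambda_1^{(rn,r\kappa,L,\beta_1)}\succeq\lambda_1^{(n,\kappa,L,\beta_2)}.
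\]
Equivalently, $H_{rn,\beta_1}\succeq r^{2/3}H_{n,\beta_2}$ and $L_{rn,r\kappa,\beta_1}\succeq r^{2/3}L_{n,\kappa,\beta_2}$. Now use $r^{2/3}=(\beta_2/\beta_1)^{1/3}$.
\end{proof}

\section{Proof of Theorem \ref{thm:edge}}

We use the tail asymptotics of \cite{RRV}: as $s\to\infty$,
\begin{align}\label{eq:TWtails}
\log\P(TW_\beta>s)\sim-\tfrac23\beta s^{3/2},\qquad\log\P(TW_\beta<-s)\sim-\tfrac1{24}\beta s^3 .
\end{align}
We also need the following consequence of positive association.

\begin{lemma}\label{lem:right}
For $\beta>0$ and a fixed integer $r\geq1$, as $s\to\infty$,
\[
\P\big(a_1^\beta+\dots+a_r^\beta>rs\big)\leq\exp\big(-(1+o(1))\tfrac23r\beta s^{3/2}\big).
\]
\end{lemma}

\begin{proof}
The chamber $W_n$ is a sublattice of $\R^n$, and each function $\log(x_i-x_j)$, $i<j$, is supermodular. So the density $\rho$ in \eqref{eq:H} satisfies $\rho(x\vee y)\rho(x\wedge y)\geq\rho(x)\rho(y)$. By the FKG inequality for densities \cite{KR}, coordinatewise increasing functions are non-negatively correlated under it.

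Given $\lambda_1,\dots,\lambda_j$, the remaining points have the law of $\lambda^{(n-j,H,\beta)}$ reweighted by $\prod_{i\leq j<l}(\lambda_i-\lambda_l)_+^\beta$. This weight is non-increasing in each remaining point. Hence the conditional law of $\lambda_{j+1}$ is dominated by the law of $\lambda_1^{(n-j,H,\beta)}$. Generate $\lambda_1,\dots,\lambda_r$ successively by applying conditional quantile functions to independent uniform variables. This bounds them coordinatewise by independent variables with the laws of $\lambda_1^{(n-j,H,\beta)}$, $0\leq j<r$. By \eqref{eq:edge}, it follows that
\[
\xi_1+\dots+\xi_r\succeq a_1^\beta+\dots+a_r^\beta,
\]
where the $\xi_i$ are independent with law $TW_\beta$.

If $\sum_i\xi_i>rs>0$, then $\sum_i(\xi_i)_+^{3/2}>rs^{3/2}$ by convexity. For each $0<\theta<2\beta/3$, the expectation $\E\exp(\theta(\xi_1)_+^{3/2})$ is finite by \eqref{eq:TWtails}. Markov's inequality now bounds the probability in the lemma by $C_\theta\exp(-\theta rs^{3/2})$.
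\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
In the coupling given by \eqref{eq:fusion}, the inequalities \eqref{eq:blocks} read
\[
\frac1r\sum_{a\leq rk}(rn)^{2/3}\bigg(\frac{\lambda_a^{(rn,H,\beta)}}{\sqrt{rn}}-2\bigg)\geq r^{2/3}\sum_{i\leq k}n^{2/3}\bigg(\frac{\lambda_i^{(n,H,r^2\beta)}}{\sqrt n}-2\bigg),\qquad k\leq n .
\]
Extend both rescaled sequences by zeros. By \eqref{eq:edge}, their joint laws are tight in the product topology. Each inequality defines a closed set, so any subsequential limit proves the first part.

For the second part, let $\bar a=(a_1^{\beta_1}+\dots+a_r^{\beta_1})/r$ and $\alpha=\beta_2/(r^2\beta_1)$. The condition on $c$ says that $\alpha^{1/3}\leq cr^{-2/3}\leq\alpha^{2/3}$, which forces $\alpha\geq1$. If it holds, the first part and \eqref{eq:P} give
\[
\bar a\succeq r^{2/3}TW_{r^2\beta_1}\succeq c\,TW_{\beta_2}.
\]
Conversely, suppose that $\bar a\succeq c\,TW_{\beta_2}$. Then $TW_{\beta_1}\succeq c\,TW_{\beta_2}$, and the left tails in \eqref{eq:TWtails} give $\beta_1\geq\beta_2c^{-3}$. The right tail in \eqref{eq:TWtails} and Lemma \ref{lem:right} give $r\beta_1\leq\beta_2c^{-3/2}$. These are the two bounds on $c$.
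\end{proof}

\section{Proof of Theorem \ref{thm:spike}}

Put $N=2n$. For $\varepsilon\geq0$ and $z$ in the interior of $W_N$, define
\[
G_\varepsilon(z)=\sum_{i<j}(-1)^{j-i}\log(z_i-z_j+\varepsilon).
\]
We first compute the law of $\zeta$. The change of variables is the usual one for rank one perturbations, as in Forrester and Rains \cite{FR}.

\begin{lemma}\label{lem:two}
The density of $\sqrt2\,\zeta$ with respect to the law of $\lambda^{(N,H,\beta)}$ is proportional to $e^{(1-\beta)G_0}$.
\end{lemma}

\begin{proof}
Write $T=T_{n,4\beta}$, with diagonal entries $\alpha_k$ and off-diagonal entries $b_k$. Its law is proportional to $e^{-\beta\operatorname{Tr}T^2}M(dT)$, where $M(dT)=\prod_kb_k^{4\beta(n-k)-1}\,d\alpha\,db$. The measure $M$ is invariant under translations of $\alpha_1$. By the result of \cite{DE} quoted in the introduction, in terms of eigenvalues $y$ and squared first coordinates $w$, it is a constant multiple of $\Delta(y)^{4\beta}\prod_iw_i^{2\beta-1}\,dy\,dw$.

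The variable $s=\sqrt n\,\ell$ has density proportional to $s^{2\beta n-1}e^{-\beta s^2}$. Let $(y,w)$ now be the spectral data of $J=T-se_1e_1^t$, and let $x$ be the spectrum of $J+2se_1e_1^t$. Then $\operatorname{Tr}T^2+s^2=(|x|^2+|y|^2)/2$. With $u=2sw\in(0,\infty)^n$, the density of $(y,u)$ is therefore proportional to
\[
e^{-\frac\beta2(|x|^2+|y|^2)}\Delta(y)^{4\beta}\prod_iu_i^{2\beta-1}.
\]
The identity
\[
\prod_j\frac{t-x_j}{t-y_j}=1-\sum_i\frac{u_i}{t-y_i}
\]
gives a bijection between $u\in(0,\infty)^n$ and vectors $x$ with $x_1>y_1>\dots>x_n>y_n$. Taking residues, $u_i=\prod_j|x_j-y_i|\big/\prod_{j\neq i}|y_j-y_i|$. Let $\Pi=\prod_{i,j}|x_j-y_i|$. Then $\prod_iu_i=\Pi/\Delta(y)^2$. Since $\partial u_i/\partial x_j=u_i/(x_j-y_i)$, Cauchy's determinant gives $|\det(\partial u/\partial x)|=\Delta(x)/\Delta(y)$. So $\zeta=(x_1,y_1,\dots,x_n,y_n)$ has density proportional to
\[
e^{-\frac\beta2|\zeta|^2}\Delta(x)\Delta(y)\,\Pi^{2\beta-1}.
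\]
The exponent of $\zeta_i-\zeta_j$ here is $\beta+(1-\beta)(-1)^{j-i}$. Substituting $z=\sqrt2\,\zeta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spike}]
A dilation changes $G_0$ by a constant. By Lemma \ref{lem:two}, we may thus compare $\mu=\mu_{N,\beta}$ with the probability measure $\nu$ proportional to $e^{(1-\beta)G_0}\mu$.

Fix $\varepsilon>0$, and let $h$ be the probability density with respect to $\mu$ that is proportional to $e^{(1-\beta)G_\varepsilon}$. It is smooth on $W_N$, and $h,\nabla h$ have polynomial growth. Let $J_k=\sum_{i\leq k}\partial_iG_\varepsilon$. Then $J_N=0$, and for $k<N$,
\begin{align*}
J_k&=\sum_{i\leq k<j}\frac{(-1)^{j-i}}{z_i-z_j+\varepsilon}\\
&=-\int_0^\infty e^{-\varepsilon s}\Big(\sum_{i\leq k}(-1)^{k-i}e^{-sz_i}\Big)\Big(\sum_{j>k}(-1)^{j-k-1}e^{sz_j}\Big)ds\ \leq0 .
\end{align*}
Indeed, read from the cut outwards, each bracket is an alternating sum that starts with a positive term and has terms of decreasing size.

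Let $f$ be a bounded measurable function on $W_N$ that is increasing for $\mj$. Let $P_t$ be the semigroup of Section \ref{sec:H} with parameters $(N,\beta)$. We claim that
\begin{align}\label{eq:cov}
\int(f-P_tf)\,h\,d\mu=N\int_0^t\!\!\int\nabla P_sf\cdot\nabla h\,d\mu\,ds,
\end{align}
where $\nabla P_sf$ is the weak gradient in the interior of $W_N$. For a symmetric polynomial $p$ in place of $f$, this follows from \eqref{eq:ibp}. So does the bound
\[
2N\int_0^t\|\nabla P_sp\|_{L^2(\mu)}^2\,ds\leq\|p\|_{L^2(\mu)}^2 .
\]
Symmetric polynomials are dense in $L^2(\mu)$, as $\mu$ has Gaussian tails. Choose $p_l\to f$ in $L^2(\mu)$. Since $\mu$ is invariant, $P_s$ is a contraction, so $P_sp_l\to P_sf$ in $L^2(\mu)$ uniformly in $s$. By the bound, the gradients $\nabla P_sp_l$ are Cauchy in $L^2(ds\otimes\mu)$. Their limit is the weak gradient of $P_sf$, and \eqref{eq:cov} follows.

By Proposition \ref{prop:dyn} with $r=1$ and $\beta_1=\beta_2$, the function $P_sf$ is increasing for $\mj$. In particular it is non-decreasing in each direction $e_k-e_{k+1}$. Thus $(\partial_k-\partial_{k+1})P_sf\geq0$ almost everywhere. Summation by parts gives
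\[
\nabla P_sf\cdot\nabla h=(1-\beta)\,h\sum_{k<N}J_k\,(\partial_k-\partial_{k+1})P_sf .
\]
This is non-negative for $\beta\geq1$ and non-positive for $\beta\leq1$. As $t\to\infty$, we have $P_tf\to\int f\,d\mu$ in $L^2(\mu)$, because this holds for polynomials and $P_t$ is a contraction. Hence \eqref{eq:cov} gives
\begin{align}\label{eq:order}
\int fh\,d\mu\geq\int f\,d\mu\quad\text{if }\beta\geq1,\qquad\int fh\,d\mu\leq\int f\,d\mu\quad\text{if }\beta\leq1 .
\end{align}

We now let $\varepsilon\to0$. For each $i$, the alternating sum $\sum_{j>i}(-1)^{j-i}/(z_i-z_j+\varepsilon)$ is non-positive. So $G_\varepsilon$ is non-increasing in $\varepsilon$, and for $\varepsilon\leq1$,
\[
e^{(1-\beta)G_\varepsilon}\leq e^{(1-\beta)G_0}+e^{(1-\beta)G_1}.
\]
The first term on the right is $\mu$-integrable by Lemma \ref{lem:two}, and the second has polynomial growth. By dominated convergence, \eqref{eq:order} holds with $\nu$ in place of $h\mu$. The relation $\mj$ is a closed partial order on $W_N$. For such an order, an inequality for all bounded measurable increasing functions is equivalent to the existence of an ordered coupling \cite[Theorem 1]{KKO}. This proves both statements for finite $n$.

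Finally, $\zeta_1=\lambda_1(T_{n,4\beta}^{(\ell)})$ is non-decreasing in $\ell$, and $\P(|\ell-1|\leq n^{-2/5})\to1$. Both sequences $\ell_n=1\pm n^{-2/5}$ satisfy the hypothesis of \eqref{eq:BV}. Therefore
\[
(2n)^{2/3}\Big(\frac{\sqrt2\,\zeta_1}{\sqrt{2n}}-2\Big)\Longrightarrow2^{2/3}\,TW_{4\beta}^{(0)}.
\]
Majorization orders the largest coordinates, and $H_{2n,\beta}\Rightarrow TW_\beta$. The two statements at the edge follow.
\end{proof}

\end{document}
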